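\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gm}{\textsc{Gm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Fan}{Fan}

\title{How Closely Can a $k$-Subset Match the Geometric Median?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric Median (\gm) Matching prunes a noisy dataset by keeping $k$ of its $n$ points so that their mean is close to the geometric median. Its known $O(1/k)$ guarantee has a dataset-dependent constant and is proved for selection with repetition. We ask how small the matching error can be for an actual subset.

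We determine the worst case, up to absolute constants, for every sample size, budget, corruption rate $\psi<1/2$, dimension $d\ge2$ and moment assumption on the clean data. For clean data of unit variance it is
\[
\frac{\psi}{\sqrt{1-2\psi}}+\frac kn+\min\Big\{\frac1{\sqrt k},\ \frac{d^{1/6}}{k^{2/3}}\Big\}.
\]
The exponent $2/3$ comes from the geometry of the median: the mean cannot be matched faster than $k^{-1/2}$, even on a line. One parameter-free sampler attains the optimal rate in all cases. We also find the exact limit of the worst-case error as $k\to\infty$, as an explicit function of $\psi$ and $k/n$. It follows from a sharp inequality between the geometric median and the zonoid regions of the clean data, which has the mean--median inequality as an endpoint.
\end{abstract}

\section{\textsc{Introduction}}

Training on a small part of a large dataset saves computation, provided that the part represents the whole. A common criterion is that the two have nearly the same mean in an embedding space. Since one outlier can move the mean anywhere, Acharya, Sanghavi, Dimakis and Dhillon~\cite{source} proposed to match the geometric median $z$ of the embedded points $x_1,\dots,x_n$ instead:
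\begin{equation}\label{eq:obj}
\min_{S\subseteq[n],\ |S|=k}\ \|\mu(S)-z\|,\qquad \mu(S):=\frac1{|S|}\sum_{i\in S}x_i .
\end{equation}
They optimize \eqref{eq:obj} by herding and report large gains on corrupted image data.

\subsection{\textsc{Robustness vs Attainability :}}

The mean is the average of all $k$-subset means. The \gm{} has no such relation to the subsets, so the change of target raises a question that comes before any choice of algorithm: \emph{is some $k$-subset mean close to the geometric median, and how close?}

The $O(1/k)$ analysis in~\cite{source} does not settle this. It lets a point be selected many times, whereas \eqref{eq:obj} and the algorithm of that paper do not. Its constant depends on the size of the outliers and on how far inside the convex hull of the data the \gm{} lies. We find that the optimum of \eqref{eq:obj} is governed by three effects. \textbf{Corruption} pulls the \gm{} out of the clean convex hull. A large \textbf{budget} uses up the points near the \gm. Equal weights cause a \textbf{rounding} error.

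\subsection{\textsc{Overview of our approach :}}

The unit vectors from the \gm{} to the data sum to zero. Hence a point drawn with probability inversely proportional to its distance from $z$ has expectation $z$. This weighting also lightens the tails by exactly one moment. We cap the resulting inclusion probabilities at one and round them by balanced sampling (Algorithm~\ref{alg}). Explicit configurations show that each of the three losses is necessary.

For the exact constant, we bound from below the variance of any distribution that lies mostly in a halfspace away from the origin while its directions nearly cancel. The extremal distribution has three atoms in a plane.

\subsection{\textsc{Contributions.}}
\begin{itemize}
\item We determine the worst-case optimum of \eqref{eq:obj} under a $q$-th moment bound, for all $1\le q\le\infty$, with constants independent of every parameter (Theorem~\ref{th:rate}). In fixed dimension the rounding term is $k^{-q/(q+1)}$.
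\item We give a polynomial-time sampler that attains this rate without knowing $q$, the corruption rate or the scale of the data. The outliers need not be bounded.
\item For $q=2$ we compute the exact limiting error for every corruption rate and selection ratio, and attain it by rounding a convex program (Theorem~\ref{th:exact}).
\item In particular, the \gm{} is within $\psi/\sqrt{1-2\psi}$ standard deviations of the clean convex hull. When $1/\psi$ is an integer and $d\ge1/\psi-1$, no estimator has a better guarantee (Corollary~\ref{cor:hull}).
\end{itemize}

\section{\textsc{Related Work}}

\paragraph{\textsc{Moment Matching.}}
Herding with repetition converges at rate $O(1/k)$ to a target in the relative interior of the convex hull~\cite{chen,bach}. Harks~\cite{harks} treats such greedy dynamics for targets on the boundary as well. These bounds depend on the point set. Discrepancy methods give uniform bounds when the target is the mean of bounded vectors~\cite{harvey,dwivedi}. The closest work to ours is~\cite{source}, which introduced \eqref{eq:obj}. We know of no earlier lower bound for that objective. Coresets for the geometric median~\cite{carmel} address a different task, in which the subset approximates the sum-of-distances cost.

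\paragraph{\textsc{Location of the Geometric Median.}}
If a $1-\psi$ fraction of the points lies in a ball of radius $r$, the \gm{} is within $r(1-\psi)/\sqrt{1-2\psi}$ of its center~\cite{minsker}. In units of the clean standard deviation, its distance to the clean mean is at most $2(1-\psi)/(1-2\psi)$~\cite{allouah}, and at most $1$ without corruption (see~\cite[Appendix A.4]{elmhamdi}). None of these bounds tends to zero with $\psi$. It is stated in~\cite{source} that the \gm{} lies in the clean convex hull. Cambus et al.~\cite[Theorem 6.9]{cambus} show that this containment can fail, and we determine by how much. Xiang and Vaidya~\cite{xiang} studied distance to the clean hull for Byzantine consensus, where simplices also serve as the obstruction. The convex hull of the $k$-subset means is a zonoid region in the sense of Koshevoy and Mosler~\cite{koshevoy}.

\paragraph{\textsc{Connection to Balanced Sampling.}}
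The components of our sampler are known. Inverse-distance weights are due to Weiszfeld~\cite{weiszfeld}, and their capped form is Huber's weight function~\cite{huber}. The two rounding phases are the cube method and the pivotal method of Deville and Till\'e~\cite{cube,pivotal}. Reducing the number of fractional coordinates by linear algebra goes back to~\cite{beck,barany}. What is new is the analysis of this combination, the matching lower bounds and the exact constant.

\section{\textsc{Problem Setup : Matching a Robust Target}}

Throughout, $n\ge3$, $d\ge2$, $0\le f<n/2$ and $1\le k\le n-f$ are integers. We write $\psi=f/n$ and $N=n-f$. The points are already embedded. For data in a Hilbert space, one works in their span, and all our bounds stay bounded as $d\to\infty$.

\begin{definition}[\textbf{Gross Corruption}]
An instance consists of points $x_1,\dots,x_n\in\R^d$ and an unknown clean set $G\subseteq[n]$ of size $N$. The other $f$ points are arbitrary. The clean scale is
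\[
\sigma_q=\Big(\frac1N\sum_{i\in G}\|x_i-\mu(G)\|^q\Big)^{1/q},\qquad \sigma_\infty=\max_{i\in G}\|x_i-\mu(G)\| .
\]
\end{definition}

\begin{definition}[\textbf{Geometric Median}]
A \gm{} is a minimizer $z$ of $\sum_{i=1}^n\|x_i-z\|$.
\end{definition}

It is unique unless the points are collinear. Put $y_i=x_i-z$ and $r_i=\|y_i\|$. By the subgradient condition, $z$ is a \gm{} if and only if there are vectors $u_i$, which we call \emph{directions}, with
\begin{equation}\label{eq:balance}
\|u_i\|\le1,\qquad y_i=r_iu_i,\qquad \sum_{i=1}^nu_i=0 .
\end{equation}
In particular $\|\sum_{i\in G}u_i\|\le f$.

\begin{definition}[\textbf{Worst-Case Matching Error}]
$\Err_q(n,f,k,d)$ is the supremum of the optimum of \eqref{eq:obj} over all instances with $\sigma_q\le1$ and all their geometric medians.
\end{definition}

The subset may contain corrupted points. For $k>n-f$ it must contain one, and the supremum is infinite.

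\section{\textsc{WarmUp: Two Obstructions to Matching}}\label{sec:warm}

\paragraph{\textsc{Matching the mean.}}
Let $2k$ divide $n$. On the real line, put $n/(2k)$ points at $2k-1$ and the rest at $-1$. The mean is $0$, and every $k$-subset mean is an odd integer. Since $\sigma_q\le1+(2k)^{1-1/q}$, the error is at least a constant times $\sigma_qk^{-(q-1)/q}$. With only a variance bound, no selection rule improves on the $k^{-1/2}$ rate of random sampling.

\paragraph{\textsc{Matching the median.}}
Let $5$ divide $n$. Put $n/5$ points at $(-\frac18,0)$ and $2n/5$ points at each of $(\frac14,\pm\frac{\sqrt{15}}4)$. By \eqref{eq:balance}, the \gm{} is the origin, an interior point of a fixed triangle in the unit disc. For $k\ge2n/5$, every $k$-subset mean has first coordinate at least $\frac1{16}$. So \textbf{boundedness and an interior median do not give an $O(1/k)$ rate for subsets}. If the first group is the corrupted one, the \gm{} also lies at distance $\frac14$ from the clean convex hull.

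\section{\textsc{Optimal Geometric Median Matching}}

\subsection{\textsc{Balanced Weiszfeld Sampling}}

Call a coordinate of $\lambda\in[0,1]^n$ \emph{fractional} if it lies in $(0,1)$. Let $v\ne0$ be supported on fractional coordinates, and let $s_+,s_->0$ be maximal with $\lambda+s_+v$ and $\lambda-s_-v$ in $[0,1]^n$. A \emph{random step along $v$} moves to the first of these points with probability $s_-/(s_++s_-)$, and otherwise to the second. It has mean zero and makes at least one more coordinate integral.

\begin{algorithm}[ht]
\caption{\textsc{Balanced Weiszfeld Sampling}}\label{alg}
\textbf{Input:} points $x_1,\dots,x_n$, a geometric median $z$, a budget $k$.
\begin{enumerate}
\item (easy cases) If $k>n/4$, or if at least $k$ points equal $z$, return the $k$ points nearest to $z$.
\item (inclusion probabilities) Find $\tau>0$ such that the numbers $\pi_i=\min\{1,\tau/r_i\}$ sum to $k$, with $\pi_i=1$ when $r_i=0$. Set $\lambda=\pi$.
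\item (balanced rounding) While $\lambda$ has at least $d+2$ fractional coordinates, choose $v\ne0$ supported on $d+2$ of them with $\sum_iv_i=0$ and $\sum_iv_iy_i=0$. Take a random step along $v$.
\item (pairwise rounding) While $\lambda$ has two fractional coordinates $i\ne j$, take a random step along $e_i-e_j$.
\end{enumerate}
\textbf{Return:} $S=\{i:\lambda_i=1\}$.
\end{algorithm}

The value $\tau$ exists by continuity. Every step preserves $\sum_i\lambda_i=k$, so a single fractional coordinate cannot remain, and $|S|=k$. The sampler is robust because $\pi_ir_i\le\tau$: the expected contribution of a point is bounded however far away it lies.

\subsection{\textsc{Theoretical Guarantee}}

Let $m=\min\{d,k\}$, $\bar q=\min\{q,2\}$ and
\[
\Gamma_q=\frac{\sqrt m}{k}\Big(\frac km\Big)^{1/(q+1)},\qquad
\mathcal R_q=\underbrace{\frac{\psi}{(1-2\psi)^{1/\bar q}}}_{\text{corruption}}+\underbrace{\frac kn}_{\text{budget}}+\underbrace{\Gamma_q}_{\text{rounding}} .
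\]
Thus $\Gamma_1=k^{-1/2}$, $\Gamma_2=m^{1/6}k^{-2/3}$ and $\Gamma_\infty=\sqrt m/k$.

\begin{theorem}[\textbf{Optimal Rate}]\label{th:rate}
There are absolute constants $c_0,C_0>0$ such that, for all $n,f,k,d$ and $q\in[1,\infty]$,
\[
c_0\,\mathcal R_q\le\Err_q(n,f,k,d)\le C_0\,\mathcal R_q .
\]
On every instance, Algorithm~\ref{alg} satisfies $\E\|\mu(S)-z\|\le C_0\sigma_q\mathcal R_q$ for all $q$ simultaneously. The lower bound uses only instances with a unique \gm. Its corruption and rounding terms persist if points may be selected repeatedly.
\end{theorem}

In fixed dimension, the rounding exponent $q/(q+1)$ is the exponent of the obstruction for the mean in Section~\ref{sec:warm}, with $q+1$ in place of $q$. In this sense \textbf{the median is one moment easier to match than the mean}. The price is the budget term. For uncorrupted planar data of unit variance, the worst-case error has order $k^{-2/3}+k/n$. It falls to $n^{-2/5}$ at $k\asymp n^{3/5}$ and then rises.

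\subsection{\textsc{The Exact Error Floor}}

As $k\to\infty$ the rounding term disappears, and what remains can be computed exactly. The natural parameters are $\alpha=f/N$ and $\beta=k/N$. For $0\le\alpha<1$, $0\le\beta\le1$ and $0\le p\le p_\alpha:=(1-\alpha)/2$, define
\begin{equation}\label{eq:Phi}
F(\alpha,p)=\frac{\alpha+p}{(1-p)\sqrt{1-p-(\alpha+p)^2}},\qquad
\Phi(\alpha,\beta)=\max_{0\le\theta\le1}\,(1-\theta)\,F\big(\alpha,\min\{\beta\theta,p_\alpha\}\big).
\end{equation}
Both functions are continuous. Let $Z_k=\conv\{\mu(S):S\subseteq G,\ |S|=k\}$ be the clean zonoid region.

\begin{theorem}[\textbf{Exact Constant}]\label{th:exact}\leavevmode
\begin{enumerate}
\item[(i)] Every instance satisfies $\dist(z,Z_k)\le\sigma_2\,\Phi(f/N,k/N)$.
\item[(ii)] Along any sequence of parameters with $k\to\infty$, $f/N\to\alpha<1$, $k/N\to\beta$ and arbitrary $d\ge2$,
\[
\Err_2(n,f,k,d)\longrightarrow\Phi(\alpha,\beta).
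\]
\end{enumerate}
\end{theorem}

The main step is the following inequality.

\begin{lemma}[\textbf{Halfspace Inequality}]\label{lem:half}
Let $(X,U)$ be a finitely supported pair of random vectors with $X=\|X\|U$, $\|U\|\le1$ and $\|\E U\|\le\alpha<1$. Put $\sigma^2=\E\|X-\E X\|^2$. For a unit vector $e$ and $t>0$, let $p=\E(1-\ip Xe/t)_+$. If $p\le p_\alpha$, then $t\le\sigma F(\alpha,p)$.
\end{lemma}

At $\beta=1$ we have $Z_k=\{\mu(G)\}$, and part (i) reads $\|z-\mu(G)\|\le\sigma_2/\sqrt{1-2\psi}$. This is the mean--median inequality under corruption. With Theorem~\ref{th:rate}, it also bounds the distance from the selected mean to the clean mean. As $\alpha,\beta\to0$ we have $F(\alpha,p)\sim\alpha+p$, so
\[
\Phi(\alpha,\beta)\sim\begin{cases}\alpha,&\beta\le\alpha,\\[2pt](\alpha+\beta)^2/(4\beta),&\beta>\alpha.\end{cases}
\]
To first order, \textbf{the budget costs nothing until $k$ exceeds the number of corrupted points}. Table~\ref{tab} gives further values.

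\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Selection ratio $k/n$ & $\to0$ & $10\%$ & $20\%$ & $40\%$ & $60\%$\\
\midrule
$\psi=0$ & 0 & 0.03 & 0.06 & 0.15 & 0.35\\
$\psi=0.2$ & 0.26 & 0.26 & 0.27 & 0.52 & 1.03\\
$\psi=0.4$ & 0.89 & 0.89 & 1.34 & 2.01 & 2.24\\
\bottomrule
\end{tabular}
\caption{\textsc{Error Floor}: rounded values of \eqref{eq:Phi}, in clean standard deviations.}\label{tab}
\end{table}

The endpoint $\beta=0$ gives an exact optimality property of the \gm{} as a target.

\begin{corollary}[\textbf{Distance to the Clean Hull}]\label{cor:hull}
Every instance satisfies
\[
\dist\big(z,\conv\{x_i:i\in G\}\big)\le\frac{\psi}{\sqrt{1-2\psi}}\,\sigma_2 .
\]
If $f\ge1$ divides $n$ and $d\ge n/f-1$, then no estimator $T(x_1,\dots,x_n)$ satisfies this inequality on all instances with a smaller constant.
\end{corollary}

\subsection{\textsc{Computational Considerations}}

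Given $z$, the probabilities $\pi_i$ take $O(nd+n\log n)$ arithmetic operations. There are at most $n$ random steps, and each costs $O(d^3)$ in Step 3 and $O(1)$ in Step 4. When $k\le d$, Step 3 can be skipped without changing the guarantee.

An approximate median can be used. If the directions at $z$ only satisfy $\|\sum_iu_i\|\le\epsilon n$, the bound \eqref{eq:upper} below gains one additive term $4\epsilon\rho$.

To attain the constant in Theorem~\ref{th:exact}(ii), minimize the convex quadratic
\begin{equation}\label{eq:Q}
Q(\lambda)=\Big\|\sum_i\lambda_iy_i\Big\|^2+2\sum_i\lambda_ir_i^2\qquad\text{over }\lambda\in[0,1]^n,\ \sum_i\lambda_i=k,
\end{equation}
and apply Step 4 to the minimizer.

\section{\textsc{Conclusion and Limitations}}

We determined how closely a $k$-subset mean can match the geometric median: up to absolute constants for all parameters, and exactly in the limit under a variance bound. The results are worst-case, and particular datasets may be much easier. We have not computed the exact limit for $q\ne2$. Like objective \eqref{eq:obj}, the guarantees concern the mean of the subset. They do not say that the subset is free of corrupted points, and we have not tested the sampler in downstream training.

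\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Material}\end{center}

\section{\textsc{Notations}}
\begin{tabular}{ll}
$G,\ N,\ f$ & clean set, its size, and the number of corrupted points\\
$y_i,\ r_i,\ u_i$ & displacement, distance and direction from $z$ to $x_i$, as in \eqref{eq:balance}\\
$\rho$ & $(\frac1N\sum_{i\in G}r_i^q)^{1/q}$, or $\max_{i\in G}r_i$ when $q=\infty$\\
$m,\ \bar q,\ a_+$ & $\min\{d,k\}$, $\min\{q,2\}$ and $\max\{a,0\}$\\
$e_1,e_2,\dots$ & standard basis vectors
\end{tabular}

\section{\textsc{Proof of Theorem \ref{th:rate} : Upper Bound}}

We show that Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\E\|\mu(S)-z\|\le\rho\,\Big(8\psi+\frac{4k}n+\sqrt{10}\,\Gamma_q\Big),
\end{equation}
and compare $\rho$ with $\sigma_q$.

\subsection{\textsc{Two Auxiliary Bounds}}

\begin{lemma}\label{lem:rho}
$\rho\le3\sigma_q(1-2\psi)^{-1/\bar q}$.
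\end{lemma}
\begin{proof}
Let $D=\|\mu(G)-z\|$, so that $\rho\le D+\sigma_q$. We may assume $D>0$. Put $e=(\mu(G)-z)/D$ and $\delta_i=\|x_i-\mu(G)\|/D$. If $\delta_i<1$, the angle between $u_i$ and $e$ is acute with sine at most $\delta_i$, so $1-\ip{u_i}e\le\delta_i^2$. Hence $1-\ip{u_i}e\le2\delta_i^{\bar q}$ for every $i$. Averaging over $G$ and using \eqref{eq:balance},
\[
1-2\psi\le1-\frac fN\le\frac1N\sum_{i\in G}\big(1-\ip{u_i}e\big)\le2\Big(\frac{\sigma_q}D\Big)^{\bar q}.
\]
Thus $D\le2\sigma_q(1-2\psi)^{-1/\bar q}$.
\end{proof}

\begin{lemma}\label{lem:round}
Let Step 4 start from $\lambda\in[0,1]^n$ with $\sum_i\lambda_i=k$ and end at $\xi\in\{0,1\}^n$. Then $\E\xi=\lambda$, and for any vectors $w_1,\dots,w_n$,
\[
\E\Big\|\sum_i(\xi_i-\lambda_i)w_i\Big\|^2\le2\sum_i\lambda_i(1-\lambda_i)\|w_i\|^2 .
\]
\end{lemma}
\begin{proof}
The iterates form a martingale. A step $\delta(e_i-e_j)$ changes the weighted sum by a vector of squared norm at most $2\delta^2(\|w_i\|^2+\|w_j\|^2)$. Martingale increments are orthogonal, and the expected squared increments of coordinate $i$ add up to $\E(\xi_i-\lambda_i)^2=\lambda_i(1-\lambda_i)$. Summing over the steps gives the claim.
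\end{proof}

\subsection{\textsc{Error of the Sampler}}

If $k$ points equal $z$, the error is zero. If $k>n/4$, the error is at most the average of the $k$ smallest $r_i$. Since $k\le N$, this is at most $\rho\le4\rho k/n$.

In the remaining case $\rho>0$ and $N-k>n/4$. By Jensen's inequality,
\[
k\ge\sum_{i\in G}\frac{\tau}{\tau+r_i}\ge\frac{N\tau}{\tau+\rho},\qquad\text{so}\qquad \tau\le\frac{k\rho}{N-k}\le\frac{4k\rho}n .
\]
Let $\lambda$ be the vector after Step 3 and $\xi$ the final vector. Then $\E\xi=\E\lambda=\pi$ and $\sum_i\lambda_iy_i=\sum_i\pi_iy_i$. Therefore
\begin{equation}\label{eq:split}
k(\mu(S)-z)=\sum_i\pi_iy_i+\sum_{i\notin G}(\xi_i-\lambda_i)y_i+\sum_{i\in G}(\xi_i-\lambda_i)y_i .
\end{equation}

\paragraph{The budget term.}
By \eqref{eq:balance}, $\sum_i\pi_iy_i=\sum_i(\min\{r_i,\tau\}-\tau)u_i$. A nonzero summand has $\pi_i=1$, and there are at most $k$ such indices. So the first sum has norm at most $\tau k$.

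\paragraph{The corruption term.}
Since $\E|\xi_i-\lambda_i|\le2\pi_i$ and $\pi_ir_i\le\tau$, the second sum has expected norm at most $2\tau f$.

\paragraph{The rounding term.}
At most $d+1$ coordinates of $\lambda$ are fractional, so $\sum_i\lambda_i(1-\lambda_i)\le\min\{(d+1)/4,k\}\le m$. Put $L=\rho(k/m)^{1/(q+1)}$. Apply Lemma~\ref{lem:round} conditionally on $\lambda$, with $w_i=y_i$ on $G$ and $w_i=0$ elsewhere. The expected squared norm of the third sum is at most
\[
2mL^2+2\sum_{i\in G:\,r_i>L}\pi_ir_i^2 .
\]
For $q=\infty$ the last sum is empty. For finite $q$ it is at most
\[
\tau\sum_{i\in G:\,r_i>L}r_i\le\tau n\rho^qL^{1-q}\le4k\rho^{q+1}L^{1-q}=4mL^2 .
\]
So the third sum in \eqref{eq:split} has expected norm at most $\sqrt{10m}\,L=\sqrt{10}\,k\rho\Gamma_q$.

\paragraph{Conclusion.}
Dividing by $k$ and using $\tau\le4k\rho/n$ gives \eqref{eq:upper}. If $\psi\le1/4$, Lemma~\ref{lem:rho} gives $\rho\le6\sigma_q$. If $\psi>1/4$, then $k/n$ and $\Gamma_q$ are at most $1<4\psi$, so \eqref{eq:upper} is at most a constant times $\sigma_q\psi(1-2\psi)^{-1/\bar q}$. In both cases the expected error is at most $C_0\sigma_q\mathcal R_q$. \qed

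\section{\textsc{Proof of Theorem \ref{th:rate} : Lower Bound}}

It suffices to bound $\Err_q$ from below by a constant times each term of $\mathcal R_q$. Every configuration below is non-collinear and satisfies \eqref{eq:balance} at the origin, which is therefore its unique \gm.

\subsection{\textsc{Building Blocks}}

\paragraph{Fans.}
Fix orthonormal vectors $w,w'$, an integer $K$ and a real $J$ with $2\le J<K$. We define a collection $\Fan(K,J)$ of $K$ points with \emph{height} $h$. For even $K$, let $h=J/K$ and take $K/2$ copies of each of $hw\pm\sqrt{1-h^2}\,w'$. For odd $K$, let $h=(J-1)/(K-1)$ and take $(K-1)/2$ copies of each, together with one copy of $hw$.

In both cases the directions from the origin sum to $Jw$. The points have norm at most $1$ and $w$-coordinate $h$. They lie within $\sqrt{1-h^2}$ of their mean $hw$, and
\[
\frac J{2K}\le h\le\frac JK,\qquad 1-h\le\frac{K-J}{K-1}.
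\]

\paragraph{Arbitrary clean sets.}
Suppose that $(\frac1n\sum_i\|x_i\|^q)^{1/q}\le B$, with the maximum when $q=\infty$. Since $N>n/2$, any choice of $G$ has $\sigma_q\le4B$. If the \gm{} is $0$ and all $k$-subset means have norm at least $\delta$, it follows that $\Err_q\ge\delta/(4B)$ for every $f$.

\paragraph{A bound of order $1/k$.}
Choose $n$ sixth roots of unity, with repetition, that span the plane and sum to zero. For even $n$, use antipodal pairs on two lines. For odd $n$, use the three cube roots and antipodal pairs. Rescale each vector by a positive factor so that its first coordinate is $\frac1{2k}$ or $\frac1{2k}-1$. The norms are at most $2$, and the first coordinate of any sum of $k$ points lies in $\frac12+\mathbb Z$. Hence
\begin{equation}\label{eq:1k}
\Err_q\ge\frac1{16k}.
\end{equation}
Since $k/n\le1$ and $\Gamma_q\le1$, this handles the budget and rounding terms for $k<81$.

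\subsection{\textsc{The Budget Term}}

Let $k\ge81$ and $j=\lfloor(k-1)/2\rfloor\ge k/3$. Take $\Fan(n-j,j)$ and $j$ copies of the origin, each with direction $-w$. At least half of any $k$-subset lies in the fan. Its mean therefore has $w$-coordinate at least $h/2\ge k/(12n)$. Here $B=1$.

\subsection{\textsc{The Rounding Term}}

Let $k\ge81$ and put
\[
M=\min\{d-1,\lfloor k/81\rfloor\}\ge\frac m{162},\qquad \Lambda=\Big(\frac kM\Big)^{1/(q+1)},\qquad j=\Big\lceil\frac{2n\Lambda}k\Big\rceil .
\]
Since $n\Lambda/k\ge1$, we have $2\le j\le3n\Lambda/k$. Thus $Mj/n\le3M\Lambda/k\le3\sqrt{M/k}\le1/3$. Put $K=n-Mj\ge2n/3$ and $L=2kj/K\le9\Lambda$.

Take $j$ copies of each of $-Le_1,\dots,-Le_M$. Add $\Fan(K,j\sqrt M)$ with $w=(e_1+\dots+e_M)/\sqrt M$ and $w'=e_{M+1}$. The directions sum to zero. For finite $q$ we have $Mj/n\le3\Lambda^{-q}$, so $1+(Mj/n)^{1/q}L\le28$ and we may take $B=28$. This value also works for $q=\infty$, where $\Lambda=1$.

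Each of the first $M$ coordinates of a fan point equals $h/\sqrt M\in[\frac L{4k},\frac L{2k}]$. Consider a sum of $k$ points, possibly repeated, that uses $n_i$ copies of $-Le_i$. If $n_i\ge1$, its $i$-th coordinate is at most $-n_iL/2$. There are two cases.
\begin{itemize}
\item At least $k/2$ summands come from the fan. Then each coordinate $i\le M$ with $n_i=0$ is at least $L/8$.
\item Fewer than $k/2$ do. Then $\sum_in_i^2\ge\sum_in_i>k/2\ge M$.
\end{itemize}
In both cases the sum has norm at least $\sqrt M\,L/8$. The matching error is therefore at least
\[
\frac{\sqrt M\,L}{8k}=\frac{\sqrt M\,j}{4K}\ge\frac{\sqrt M\,\Lambda}{2k}\ge\frac{\Gamma_q}{2\sqrt{162}} .
\]

\subsection{\textsc{The Corruption Term}}

For $f\le1$ this term is at most $1/(n-2)\le3/k$, and \eqref{eq:1k} applies. Let $f\ge2$, and put all corrupted points at $-2kw$. The clean points will lie in the unit ball. Any selection that uses a corrupted point then has error at least $1$.

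First take the clean set $\Fan(N,f)$. Every clean selection has error at least $h\ge\psi/2$. Since $N-1\ge n/3$, we have $\sigma_q\le\sqrt{2(1-h)}\le\sqrt{6(1-2\psi)}$. This proves the bound for $q\ge2$. It also proves it for $q<2$ when $1-2\psi\ge1/7$.

Now let $q<2$ and $\ell:=n-2f<n/7$, so that $N>2\ell+2$. Take the clean set to be $\Fan(2\ell+2,\ell+2)$, whose height is $h\ge1/2$, together with $N-2\ell-2$ copies of $hw$. Its directions sum to $(N-\ell)w=fw$. The error is at least $1/2$, while $\sigma_q^q\le(2\ell+2)/N\le8(1-2\psi)$. Hence $\Err_q\ge\frac1{16}(1-2\psi)^{-1/q}$.

Only the budget construction used that the selected indices are distinct. \qed

\section{\textsc{Proof of Lemma \ref{lem:half}}}

Rescale so that $t=1$. Put $a=\ip Xe$, $b=1-p=\E\min\{a,1\}$ and $\eta=\alpha+p$. The hypothesis $p\le p_\alpha$ is equivalent to $\eta\le b$. We must show that $\eta>0$ and
\begin{equation}\label{eq:goal}
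\sigma^2\ge\frac{b^3}{\eta^2}-b^2 .
\end{equation}
The difficulty is that $\E X$ need not be parallel to $e$, so a lower bound on $\E\|X\|^2$ is not enough. We use the covariance of $X$ with its direction.

\subsection{\textsc{Distributions in an Open Halfspace}}\label{sec:open}

Assume first that $a>0$ almost surely and that $\alpha=\|g\|$, where $g=\E U$. Then $\|U\|=1$ and $c:=\ip Ue>0$. So $g_1:=\ip ge>0$, and $\eta>0$. Define
\[
s=\min\{a,1\},\qquad A=1-\ip Ug\ge0,\qquad \Omega=\E A=1-\alpha^2,
\]
\[
\varepsilon=\frac{\alpha-g_1}2\ge0,\qquad \zeta=\frac{\E[sA]}\Omega,\qquad \nu=\frac p\Omega .
\]
The hypothesis on $p$ gives
\begin{equation}\label{eq:range}
\eta\le\frac{1+\alpha}2\le b,\qquad \nu\le\frac1{2(1+\alpha)} .
\end{equation}

\paragraph{Step 1: covariance.}
We have $\E\|U-g\|^2=\Omega$ and $\|X\|=a/c\ge s/c\ge s(2/\eta-c/\eta^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
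\sigma\sqrt\Omega\ \ge\ \E\ip{X-\E X}{U-g}\ =\ \E\big[\|X\|A\big]\ \ge\ \frac{2\Omega\zeta}\eta-\frac{\E[sAc]}{\eta^2}.
\end{equation}

\paragraph{Step 2: an upper bound on $\E[sAc]$.}
The eigenvalues of $(ge^\top+eg^\top)/2$ belong to $\{0,(g_1\pm\alpha)/2\}$. So $\ip vg\ip ve\ge-\varepsilon\|v\|^2$ for every $v$. For $v=U-g$ we have
\[
\ip vg=\Omega-A,\qquad \ip ve=c-g_1,\qquad \|v\|^2=2A-\Omega .
\]
Substituting and rearranging gives the pointwise bound
\[
Ac\le\alpha A+\Omega\,(c-g_1-\varepsilon).
\]
Multiply by $s$ and take expectations. Since $\E[sc]\le g_1$, $\E s=1-p$ and $g_1+\varepsilon\le\alpha$, we get
\[
\E[sAc]\le\Omega\,(\alpha\zeta+p\alpha-\varepsilon).
\]
Insert this in \eqref{eq:cs}, and use $\alpha=\eta-p\le\eta$:
\begin{equation}\label{eq:mid}
\frac{\eta\sigma}{\sqrt\Omega}\ \ge\ \Big(\zeta+\frac\varepsilon\eta\Big)+\frac{p\zeta}\eta-p .
\end{equation}

\paragraph{Step 3: lower bounds on $\zeta$.}
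Let $g_\perp=g-g_1e$. Since $cg_1>0$, we have $A\le1+\|g_\perp\|$. Therefore
\[
\zeta=1-\frac{\E[(1-s)A]}\Omega\ge1-\nu-\nu\|g_\perp\| .
\]
First, $\|g_\perp\|\le\alpha$ and \eqref{eq:range} give $\zeta\ge1/2$. Hence
\[
\frac{p\zeta}\eta\ge\frac{\nu\Omega}{2\eta}\ge\nu(1-\alpha).
\]
Second, $\|g_\perp\|^2=\alpha^2-g_1^2\le4\alpha\varepsilon$. Hence
\[
\zeta+\frac\varepsilon\eta\ge1-\nu-2\nu\sqrt{\alpha\varepsilon}+\frac\varepsilon\eta\ge1-\nu-\alpha\eta\nu^2 .
\]
By \eqref{eq:range}, $\alpha\nu\le1/4$. So \eqref{eq:mid} yields
\[
\frac{\eta\sigma}{\sqrt\Omega}\ge b-\nu\Big(\alpha+\frac\eta4\Big).
\]

\paragraph{Step 4: comparison with \eqref{eq:goal}.}
By \eqref{eq:range}, $b(1+\alpha+\eta)/2\ge(1+\alpha)^2/4+\eta/4\ge\alpha+\eta/4$. Also, $p=\eta-\alpha$ gives $\Omega-p(1+\alpha+\eta)=b-\eta^2\ge0$. Thus
\[
\frac{\eta\sigma}{\sqrt\Omega}\ \ge\ b\Big(1-\frac{\nu(1+\alpha+\eta)}2\Big)\ \ge\ b\sqrt{1-\nu(1+\alpha+\eta)}\ =\ \frac{b\sqrt{b-\eta^2}}{\sqrt\Omega},
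\]
which is \eqref{eq:goal}.

\subsection{\textsc{The General Case}}

Let $\omega=\Pr(a>0)$. It is positive because $b>0$. Condition on $a>0$, and let $\alpha'$, $b'$ and $\sigma'$ be the resulting values of $\|\E U\|$, $\E\min\{a,1\}$ and $\sigma$. Put $\eta'=\alpha'+1-b'>0$ and $\tilde b=\omega b'$. Then $\tilde b\ge b$ and $\omega\alpha'\le\alpha+1-\omega$. Consequently
\[
0<\omega\eta'\le\alpha+1-\tilde b\le\eta\le b\le\omega b' .
\]
In particular $\eta>0$ and $\eta'\le b'$. If $\alpha'<1$, Section~\ref{sec:open} gives $\sigma'^2\ge b'^3/\eta'^2-b'^2$. If $\alpha'=1$, then $b'=\eta'=1$ and this inequality is trivial.

When $\omega<1$, the conditional means of $X$ on $\{a>0\}$ and $\{a\le0\}$ differ by at least $b'$ in the direction $e$. The law of total variance now gives
\[
\sigma^2\ \ge\ \omega\sigma'^2+\omega(1-\omega)b'^2\ \ge\ \frac{\tilde b^3}{(\omega\eta')^2}-\tilde b^2\ \ge\ \tilde b^2\Big(\frac{\tilde b}{\eta^2}-1\Big)\ \ge\ b^2\Big(\frac b{\eta^2}-1\Big).
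\]
The last step uses $\tilde b\ge b\ge\eta^2$. \qed

\section{\textsc{Proof of Theorem \ref{th:exact}}}

\subsection{\textsc{Distance to the Zonoid Region}}\label{sec:zonoid}

Let $\alpha=f/N$ and $\beta=k/N$. Let $(X,U)=(y_i,u_i)$ for $i$ uniform in $G$. Then $\|\E U\|\le\alpha$ and $\sigma=\sigma_2$. We first show that
\begin{equation}\label{eq:mean}
\|\E X\|\le\sigma\sqrt{\frac{1+\alpha}{1-\alpha}}=\sigma\,(1-p_\alpha)F(\alpha,p_\alpha).
\end{equation}
If $\E X\ne0$, let $c=\ip U{\E X}/\|\E X\|$. Since $c_+^2\le(1+c)/2$, Cauchy--Schwarz gives
\[
\|\E X\|^2\le\big(\E[\|X\|c_+]\big)^2\le\big(\sigma^2+\|\E X\|^2\big)\,\frac{1+\alpha}2,
\]
which rearranges to \eqref{eq:mean}.

Suppose that $\delta=\dist(z,Z_k)>0$. Choose a unit vector $e$ with $\ip{v-z}e\ge\delta$ for all $v\in Z_k$. Let $t$ be the $k$-th smallest of the numbers $a_i=\ip{y_i}e$, $i\in G$. The $k$ smallest have average at least $\delta$, so $t>0$. With $p=\E(1-\ip Xe/t)_+$, that average is
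\[
t-\frac1k\sum_{i\in G}(t-a_i)_+=t\Big(1-\frac p\beta\Big)\ge\delta .
\]
In particular $p<\beta$.

If $p\le p_\alpha$, Lemma~\ref{lem:half} gives $\delta\le\sigma(1-p/\beta)F(\alpha,p)\le\sigma\Phi(\alpha,\beta)$.

If $p>p_\alpha$, we use $t(1-p)=\E\min\{\ip Xe,t\}\le\|\E X\|$. The ratio $(1-p/\beta)/(1-p)$ is nonincreasing in $p$, because $\beta\le1$. By \eqref{eq:mean},
\[
\delta\le\|\E X\|\,\frac{1-p_\alpha/\beta}{1-p_\alpha}\le\sigma\Big(1-\frac{p_\alpha}\beta\Big)F(\alpha,p_\alpha)\le\sigma\Phi(\alpha,\beta).
\]
This proves (i).

\subsection{\textsc{Attaining the Limit}}

From here on, $\alpha$ and $\beta$ are the limits in (ii). Let $\sigma_2\le1$. By Lemma~\ref{lem:rho} with $q=2$, $\rho$ is uniformly bounded along the sequence. By Lemma~\ref{lem:round}, pairwise rounding of any $\lambda$ feasible in \eqref{eq:Q} gives $\E\|\mu(S)-z\|^2\le Q(\lambda)/k^2$. So it suffices to find a feasible $\lambda$ with $Q(\lambda)/k^2\le\Phi(\alpha,\beta)^2+o(1)$, uniformly over instances.

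If $\beta>0$, write the point of $Z_k$ nearest to $z$ as $\frac1k\sum_i\lambda_ix_i$, with $\lambda$ feasible and supported on $G$. By (i),
\[
Q(\lambda)/k^2\le\Phi(f/N,k/N)^2+2N\rho^2/k^2=\Phi(\alpha,\beta)^2+o(1).
\]

If $\beta=0$, let $G'=\{i\in G:r_i\le k^{1/4}\rho\}$. By Markov's inequality, $|G'|\ge(1-k^{-1/2})N$. So $G'$ is eventually a strict majority with at least $k$ elements. Moreover $(n-|G'|)/|G'|\to\alpha$, $k/|G'|\to0$, and the variance of $G'$ is at most $N/|G'|\to1$. Apply (i) with $G'$ as the clean set. This gives a feasible $\lambda$ supported on $G'$ with
\[
Q(\lambda)/k^2\le\Phi(\alpha,0)^2+o(1)+2\rho^2k^{-1/2}.
\]
In both cases $\limsup\Err_2\le\Phi(\alpha,\beta)$.

\subsection{\textsc{The Extremal Instance}}

Fix $\theta\in[0,1]$ and put $p=\min\{\beta\theta,p_\alpha\}$. We show that $\liminf\Err_2\ge(1-\theta)F(\alpha,p)$. We may assume $\alpha+p>0$. Let
\[
j=\min\big\{\lfloor\theta k\rfloor,\ \lfloor(N-f-1)/2\rfloor\big\}.
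\]
Then $j/N\to p$, and eventually $2\le f+j<N-j$. Take the clean set to be $\Fan(N-j,f+j)$ together with $j$ copies of the origin, each with direction $-w$. Put the corrupted points at $-2kw$. By \eqref{eq:balance}, the \gm{} is the origin.

A subset that contains a corrupted point has error at least $1$. A clean subset has error at least $h(1-j/k)\ge h(1-\theta)$. Finally,
\[
h\to\frac{\alpha+p}{1-p},\qquad \sigma_2^2\to1-p-(\alpha+p)^2 .
\]
Rescaling to $\sigma_2=1$ gives the claim. Maximizing over $\theta$ completes the proof of (ii). \qed

\section{\textsc{Proof of Corollary \ref{cor:hull}}}

Let $\alpha=f/N$, and note that $F(\alpha,0)=\alpha/\sqrt{1-\alpha^2}=\psi/\sqrt{1-2\psi}$. If $z$ is at distance $t>0$ from the clean hull, some unit vector $e$ has $\ip{y_i}e\ge t$ for all $i\in G$. Lemma~\ref{lem:half} applies to the pair $(X,U)$ of Section~\ref{sec:zonoid} with $p=0$, and gives $t\le\sigma_2F(\alpha,0)$.

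For optimality, put $f$ points at each of the $n/f$ vertices $v_j$ of a regular simplex centered at the origin, with $\|v_j\|=1$. Then $\sum_jv_j=0$ and $\ip{v_i}{v_j}=-\alpha$ for $i\ne j$. Whatever point $T$ the estimator returns, some $j$ has $\ip T{v_j}\ge0$. Declare the copies of $v_j$ corrupted. The clean points lie in the hyperplane $\ip\cdot{v_j}=-\alpha$ and have $\sigma_2=\sqrt{1-\alpha^2}$. So $T$ is at distance at least $\alpha=\sigma_2F(\alpha,0)$ from their convex hull. \qed

\end{document}
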